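# Slow Coresets via Cascades: Kernel Herding Has No Distribution-Free Speed-Up for Differentiable Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel herding compresses a data set by repeatedly selecting the data point that most reduces the maximum mean discrepancy. It reaches accuracy $\delta$ within $O(\delta^{-2})$ steps, as does random subsampling, and is usually much faster in practice. We show that the exponent $2$ cannot be improved for any Matérn kernel of smoothness $\nu>1$, even in fixed dimension. For every $\varepsilon>0$ and every small $\delta$, we construct a distribution on $O(\log(1/\varepsilon))$ points of $\mathbb R^5$, in a ball that does not depend on $\delta$, for which none of the first $\delta^{-2+\varepsilon}$ iterates has accuracy $\delta$. This holds for both standard initialisations and every way of breaking ties, although $O(1/\delta)$ well-chosen points would suffice. The construction passes the rounding noise of the algorithm through a cascade of thin triangles, each of which turns a fast oscillation of the error into a slower and larger one.

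## 1. Introduction

A coreset is a small sample that can replace a large data set in later computations. For kernel methods, its quality is measured by the maximum mean discrepancy (MMD), which is the largest integration error over the unit ball of a reproducing kernel Hilbert space (RKHS). Kernel herding (Welling, 2009; Chen et al., 2010) builds an equally weighted coreset greedily. It was proposed as a way of improving on the $n^{-1/2}$ error of $n$ random points. We ask whether such an improvement can be guaranteed for all data sets, once the kernel and the dimension are fixed.

**Rates for herding.** Chen et al. (2010) proved an $O(1/n)$ rate when the mean embedding lies in the relative interior of the convex hull of the features. Bach et al. (2012) identified herding with a conditional gradient method. They showed that the interior condition fails for infinite-dimensional Mercer kernels, and left the observed fast convergence unexplained. The general guarantees remain of order $n^{-1/2}$, including those for greedy MMD minimisation over a finite candidate set (Teymur et al., 2021; Pronzato, 2023). Better behaviour has been proved for special one-dimensional kernels with the uniform target (Steinerberger, 2022; Wirth et al., 2023; Denktaş, 2026), and observed numerically on spheres (Bilyk et al., 2023).

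**Lower bounds.** The usual lower bound for conditional gradient methods uses many orthogonal features (Jaggi, 2013). It applies to every algorithm, so it cannot detect a weakness of herding. The closest earlier result is due to Grünewälder (2022, Theorem 6), who designed a continuous kernel, a target and an initialisation for which herding misses the $1/n$ rate. We are not aware of a lower bound with exponent $1/2$ for a Matérn kernel in fixed dimension.

**Other coreset constructions.** For the kernels considered here, a better exponent is achievable on every data set in a ball. Stratified sampling over $M$ grid cells already has error $O(M^{-1/d}n^{-1/2}+M/n)$. Discrepancy methods give stronger guarantees (Harvey and Samadi, 2014; Dwivedi and Mackey, 2024). The question is therefore specific to the greedy rule.

**Our result.** We answer it negatively: herding may need $\delta^{-2+\varepsilon}$ steps before it first reaches accuracy $\delta$ (Theorem 9).

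The basic object is a thin triangle with a centre at $(0,0)$ and tips at $(\pm r,\rho)$, where $\rho\ll r$. If the horizontal slope of the herding objective oscillates, the algorithm prefers the tips, and an error accumulates in the vertical direction. A single triangle cannot give the exponent $2$, because the curvature of the feature map limits how thin it can usefully be. However, the accumulated error tracks the *range* of the oscillation. If this range itself oscillates slowly, the accumulated error can drive a much smaller triangle. We chain $L$ triangles, and use $2L$ further points to generate a signal with $L$ nested time scales.

The analysis uses three classical tools: the interior-ball argument of Chen et al. (2010), the distance inequality for subgradient methods, and the description of quantiles as minimisers of a piecewise linear loss (Koenker and Bassett, 1978).

### 1.1 Plan of the Paper and Notations

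Section 2 defines the algorithm and the hard distributions. Section 3 describes the dynamics of herding on them, and Section 4 proves the lower bound. The lemmas are proved in Appendix A.

We write $e_1,e_2,\dots$ for the canonical basis and $|\cdot|$ for the $\ell_1$ norm on $\mathbb R^2$. The distance from $x\in\mathbb R$ to the nearest integer is $\|x\|_{\mathbb T}$. For a sequence $(g_t)$, we set $\operatorname{Av}_n g_t=\frac1n\sum_{t=0}^{n-1}g_t$. The relation $a\asymp a'$ means that $a=O(a')$ and $a'=O(a)$.

## 2. Herding and the Hard Distributions

### 2.1 Algorithm and Kernels

Let $k(x,y)=\kappa(\|x-y\|)$ be a radial kernel with $\kappa(0)=1$, RKHS $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$.

**Definition 1 (Kernel Herding).** Let $\mu$ be a probability measure with finite support $\mathcal X$, let $m=\int\phi\,d\mu$, and let $\iota\in\{0,1\}$. A run of herding is any sequence satisfying
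$$
x_{t+1}\in\operatorname*{argmin}_{x\in\mathcal X}f_t(x),\qquad f_t=\sum_{i=1}^t\phi(x_i)-(t+\iota)m,\qquad t\ge0 .
$$
Its error after $n$ steps is $\mathrm{MMD}_n=\|\frac1n\sum_{i\le n}\phi(x_i)-m\|$.

The case $\iota=0$ is the conditional gradient method with step-size $1/(t+1)$. The case $\iota=1$ is the algorithm of Chen et al. (2010), which minimises $\mathrm{MMD}_{t+1}$ exactly. In both cases, expanding the square gives
$$
\|f_{t+1}\|^2\le\|f_t\|^2-2\int\big(f_t-\min_{\mathcal X}f_t\big)\,d\mu+4. \tag{1}
$$
Hence $\|f_t\|^2\le1+4t$ and $\mathrm{MMD}_n\le4/\sqrt n$.

We use three properties of the kernel.

- **(K1)** The kernel is the Fourier transform of a positive density with a finite moment of order $2b'$, for some $b'\in(1,2]$.
- **(K2)** On $(0,\infty)$, the function $t\mapsto\kappa(\sqrt t)$ is real-analytic and strictly convex, with negative derivative.
- **(K3)** Let $\bar\kappa(D)=\sup_{t\ge D}(|\kappa'(t)|+|\kappa''(t)|)$. As $D\to\infty$, both $\kappa(D)$ and $\bar\kappa(D)$ tend to zero. Moreover, $\bar\kappa(\theta D)\bar\kappa(D)=o(|\kappa''(D)-\kappa'(D)/D|)$ for every $\theta>0$.

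They hold for every Matérn kernel $\kappa(t)\propto t^\nu K_\nu(t)$ with $\nu>1$, at any bandwidth. The spectral density is proportional to $(1+\|\xi\|^2)^{-\nu-d/2}$, which gives (K1) for $b'<\nu$. The kernel is a scale mixture of Gaussians, which gives (K2). Both $\bar\kappa(D)$ and $\kappa''(D)-\kappa'(D)/D$ are of order $D^{\nu-1/2}e^{-D}$, which gives (K3). Direct differentiation shows that Gaussian and inverse multiquadric kernels also qualify.

Property (K1) implies that
$$
\|\phi(x+h)-\phi(x)-\partial_h\phi(x)\|=O(\|h\|^{b'}). \tag{2}
$$
It also implies that the values and first partial derivatives of $\phi$ at distinct points are linearly independent. We fix $b\in(1,b')$ and an integer $L\ge8$.

### 2.2 The Skeleton

We first choose the part of the configuration that does not depend on $\delta$. It consists of *centres* $z_1=0,z_2,\dots,z_L$ in the plane $\operatorname{span}(e_1,e_2)$, and *oscillators* $A_1,\dots,A_{2L}$ with signs $\chi_i=(-1)^i$. These $3L$ points are the *sites*.

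Let $\mathcal H_0$ be the span of the differences $\phi(a)-\phi(a')$ over sites. Put $d_1=e_3$ and $d_j=e_1$ for $j\ge2$, and let
$$
u_j^\circ=\partial_{d_j}\phi(z_j),\qquad v_j^\circ=\partial_{e_2}\phi(z_j).
$$
Let $w_j^\circ$ be the component of $v_j^\circ$ orthogonal to $\mathcal H_0$ and to $u_1^\circ,v_1^\circ,\dots,u_{j-1}^\circ,v_{j-1}^\circ,u_j^\circ$.

**Lemma 2 (Existence of a Skeleton).** *Consider either (a) $d=5$, or (b) $d=2L+3$ with the sites confined to a prescribed open ball centred at $0$. There is a rational $c_0\in(0,1)$ such that, for every $\eta>0$, the sites can be chosen with the following properties.*

1. *A linear isometry $J$ fixes $e_1$ and $e_2$, sends $e_3$ to $-e_3$, and sends $A_i$ to $A_{i+1}$ cyclically.*
2. *The Gram matrix of the sites has smallest eigenvalue at least $c_0$. For all sites $a,a'\neq0$, we have $\langle\phi(a)-\phi(0),\phi(a')-\phi(0)\rangle\ge c_0$.*
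3. *For some $\alpha\ge c_0$, we have $|k(A_i,A_l)-(1-\alpha)|\le\eta$ whenever $i\ne l$. Moreover, $0<\chi_iu_1^\circ(A_i)\le\eta$.*
4. *For all $j<L$, we have $\langle w_j^\circ,u_{j+1}^\circ\rangle\ne0$ and $\langle w_j^\circ,u_L^\circ\rangle\ne0$.*

The proof is in Appendix A.1.

The order in which parameters are chosen matters. The letter $C$ denotes constants depending only on the kernel, $L$ and $c_0$. In particular, they do not depend on $\eta$. We take $\eta$ small in terms of these constants, fix a skeleton, and then let a parameter $r$ tend to zero. The symbols $O$, $o$ and $\asymp$ refer to this last limit. They may depend on the skeleton, but are uniform over times and runs.

### 2.3 Scales and Weights

Define lengths by
$$
r_1=r,\qquad \rho_j=r_j^{\,b},\qquad r_{j+1}=r\rho_j,
$$
and times by
$$
U_j=r^j/r_j^2,\qquad T_j=\lceil r^{2/3}U_j\rceil,\qquad W_j=\lceil r^{1/3}U_j\rceil .
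$$
Then $T_{j+1}\asymp r^{j-1/3}/\rho_j^2$ and $T_j\ll W_j\ll U_j\ll T_{j+1}$. A *$j$-block* is a time interval $[sW_j,(s+1)W_j)$ with $s$ an integer.

*Triangle $j$* consists of $z_j$ and the two *tips*
$$
x_j^\pm=z_j\pm r_jd_j+\rho_je_2 .
$$
The set $\mathcal X$ consists of the $L$ triangles and the $2L$ oscillators, so it has $5L$ points.

Let $p=c_0/(50L)$. Oscillator $i$ receives mass $p-\omega_i$, with the following *frequencies* $\omega_i$.

- The $L$ positive oscillators have frequencies $0,\ 3/T_2,\ 1/T_3,\ \dots,\ 1/T_L$.
- Among the negative oscillators, $L-1$ have frequency $1/T_2$ and one has frequency $-1/T_2$.

Triangle $j\ge2$ receives mass $p_j=p$, and triangle $1$ receives the remaining mass $p_1>1/2$. Each tip of triangle $j$ carries a fraction $q_j$ of that triangle's mass, where
$$
q_1=p/4,\qquad q_2=1/4,\qquad q_j=1/8\quad(3\le j<L),\qquad q_L=2^{-L}/32 .
$$
This defines $\mu$. All its weights are rational.

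### 2.4 Adapted Coordinates

Define $u_j$ and $v_j$ by
$$
\phi(x_j^\pm)-\phi(z_j)=\pm r_ju_j+\rho_jv_j .
$$
Since $b<b'$, Equation (2) gives $u_j\to u_j^\circ$ and $v_j\to v_j^\circ$. Thus the site features and all the $u_j,v_j$ converge to a linearly independent family.

Let $\mathcal H_j=\mathcal H_{j-1}+\operatorname{span}(u_j,v_j)$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal H_j$, and put $Q_j=\Pi_j-\Pi_{j-1}$. Finally, let $w_j$ be the normalised component of $Q_jv_j$ orthogonal to $Q_ju_j$, so that $w_j\to w_j^\circ/\|w_j^\circ\|$.

The choice of a point within triangle $j$ is governed by the linear map
$$
\mathcal D_jg=\big(g(x_j^+)-g(z_j),\ g(x_j^-)-g(z_j)\big)\in\mathbb R^2 .
$$
We have $\mathcal D_jf_t=\mathcal D_j\Pi_{j-1}f_t+\mathcal D_jQ_jf_t$. We call the first term the *input* of triangle $j$ and the second its *response*.

## 3. Analysis of the Dynamics

Throughout this section, $\eta$ is sufficiently small, and $r$ is sufficiently small given the skeleton.

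### 3.1 Visits to the Sites

The *cluster* of a site is its triangle if the site is a centre, and the site alone otherwise. Time $t$ is a *visit* to a cluster if $x_{t+1}$ belongs to it.

**Lemma 3 (Regularity of Visits).**

1. *In any interval of length $W$, a cluster of mass $p'$ receives $p'W+O(1+rW)$ visits.*
2. *Every visit to a cluster other than triangle $1$ is immediately followed by a visit to triangle $1$.*
3. *For all $n\ge1$, we have $\operatorname{Av}_n\|\Pi_0f_t\|=O(1)$.*

The proof is in Appendix A.2.

### 3.2 The Signal and Its Amplification

A triangle responds to two quantiles of its input. The next definition records what we need to know about them.

**Definition 4 (Description of an Input).** Let $j<L$, $a\asymp r^j$ and $0<\gamma\le q_j$. An $(a,\gamma,\Delta)$-description of the input $I_t$ of triangle $j$ consists of real sequences $y_t$ and $\underline y_t\le\overline y_t$ satisfying the following conditions for all $n\ge T_{j+1}$.

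1. The levels $\underline y_t$ and $\overline y_t$ are $O(a)$ and are constant on $j$-blocks. Their total variation over $[0,n]$ is $O(an/T_{j+1})$.
2. Among the visits to triangle $j$ in any $j$-block, each of the events $y_t<\underline y_t$ and $y_t>\overline y_t$ has frequency at most $q_j-\gamma$. Each of the events $y_t\le\underline y_t$ and $y_t\ge\overline y_t$ has frequency at least $q_j+\gamma$.
3. $\operatorname{Av}_n|I_t-(y_t,-y_t)|\le\Delta a$.

The signals that travel along the cascade are as follows. For $2\le j\le L$, let $M_j(t)=\max_{j<l\le L}\|t/T_l\|_{\mathbb T}$, with $M_L=0$. Set
$$
Y_1(t)=\mathbf 1\big\{\|t/T_2\|_{\mathbb T}>\max(1/4,M_2(t))\big\},\qquad
Y_j(t)=\mathbf 1\{M_j(t)<3/8\}\quad(j\ge2).
$$

**Lemma 5 (Signal of the Oscillators).** *The input of triangle $1$ has an $(a,q_1,C\eta)$-description such that, for all $n\ge T_2$,*
$$
\operatorname{Av}_n\big|\overline y_t-\underline y_t-a(L-1+Y_1(t))\big|\le C\eta a .
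$$

The proof is in Appendix A.3. It uses the symmetry $J$ to show that the large errors created further down the cascade cannot affect the order in which the oscillators are selected.

**Lemma 6 (Response of a Triangle).** *Suppose that the input of triangle $j<L$ has an $(a,\gamma,\Delta)$-description, with $\gamma$ and $\Delta$ independent of $r$. Put $B=a/(2\rho_j\langle v_j,w_j\rangle)$. Then, for all $n\ge T_{j+1}$,*
$$
\operatorname{Av}_n\Big|\langle f_t,w_j\rangle-B\,\frac{\overline y_t-\underline y_t}{a}\Big|\le\Big(\frac{C\Delta}{\gamma}+o(1)\Big)B,
\qquad
\operatorname{Av}_n\|Q_jf_t-\langle f_t,w_j\rangle w_j\|=o(B).
$$

The proof is in Appendix A.4.

### 3.3 The Cascade

**Theorem 7 (Propagation along the Cascade).** *Let $h_1=L-1$ and $h_j=0$ for $j\ge2$. For each $j<L$, there is a positive $B_j\asymp r^j/\rho_j$ such that*
$$
\Pi_jf_t=B_j\big(h_j+Y_j(t)+E_{j,t}\big)w_j+R_{j,t},
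$$
*where $\operatorname{Av}_n|E_{j,t}|\le C\sqrt\eta$ and $\operatorname{Av}_n\|R_{j,t}\|=o(B_j)$ for all $n\ge T_{j+1}$.*

**Proof of Theorem 7.** For $j=1$, apply Lemmas 5 and 6. Since $B_1\asymp r^{1-b}\to\infty$, Lemma 3 allows us to include $\Pi_0f_t$ in the remainder.

Let $2\le j<L$, and assume the result for $j-1$. By Lemma 2, $\lambda=\langle w_{j-1},u_j\rangle$ has a nonzero limit. Exchanging the names of the two tips if necessary, we may assume that $\lambda>0$. Set $a=r_j\lambda B_{j-1}\asymp r^j$. We have $\mathcal D_jw_{j-1}=r_j\lambda(1,-1)+O(\rho_j)$ and $\|\mathcal D_j\|=O(r_j)$. Therefore
$$
y_t=a\big(h_{j-1}+Y_{j-1}(t)\big)
$$
satisfies condition 3 of Definition 4. The error $\Delta$ is $C\eta$ when $j=2$, by Lemmas 5 and 6, and $C\sqrt\eta$ otherwise.

On the $j$-block starting at $t_0$, put
$$
\underline y=ah_{j-1},\qquad\overline y=\underline y+aY_j(t_0).
$$
The function $Y_j$ switches $O(n/T_{j+1})$ times in $[0,n]$, which gives condition 1. The blocks containing a switch cover a fraction $o(1)$ of $[0,n]$. It remains to check condition 2.

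*Case $j=2$.* Take $\gamma=\sqrt\eta$. Since $T_2\ll W_2\ll T_3$, Lemma 3 shows that the frequency of $Y_1=1$ among the visits in the block is
$$
1-2\max(1/4,M_2(t_0))+o(1). \tag{3}
$$
The main term is at most $1/2$, and it crosses $q_2=1/4$ at $M_2(t_0)=3/8$. Condition 2 therefore holds whenever $|M_2(t_0)-3/8|>\gamma$.

In each remaining block, we enforce condition 2 by switching $y_t$ between its two values at a fraction at most $2\gamma$ of the visits. These blocks cover a fraction at most $C\gamma$ of $[0,n]$, because each $t/T_l$ starts at $0$ and moves at constant speed. The modification adds $C\gamma^2$ to $\Delta$. Thus $\Delta/\gamma\le C\sqrt\eta$.

*Case $j\ge3$.* Take $\gamma=1/16$. At a cost $o(1)$ in $\Delta$, replace $y_t$ by
$$
aY_j(t_0)\,\mathbf 1\{\|t/T_j\|_{\mathbb T}<3/8\}.
$$
If $Y_j(t_0)=0$, this vanishes on the block. Otherwise, it equals $a$ at a fraction $3/4+o(1)$ of the visits and $0$ at the others. Condition 2 holds in both situations.

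Lemma 6 now gives the required expression for $Q_jf_t$. Finally, $B_{j-1}\asymp r^j/r_j=o(B_j)$, so $\Pi_{j-1}f_t$ can be included in the remainder. $\blacksquare$

## 4. Lower Bound on the Size of Herding Coresets

The tips of the last triangle have very little mass. We first show that the cascade forces herding to select them too often.

**Theorem 8 (Error on the Hard Distribution).** *Assume that $(b-1)^2b^{L-2}>L$. For sufficiently small $\eta$, there is $c_1>0$ such that, for all sufficiently small $r$, every run satisfies*
$$
\mathrm{MMD}_n\ge c_1\rho_L\qquad\text{for all }1\le n\le N:=r^{2L+1}/\rho_L^2 .
$$

**Proof of Theorem 8.** Expand $\sum_{i\le n}\phi(x_i)-nm$ in the site features and the vectors $u_j,v_j$. By Section 2.4, its norm is at least a fixed positive multiple of the absolute value of each coefficient. It suffices to find one coefficient of order at least $n\rho_L$.

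*Short horizons.* Suppose that $n<U_2$. The coefficients of the oscillators with frequencies $1/T_3$ and $0$ differ by an integer plus $n/T_3$. Since $n/T_3=o(1)$, one of them has absolute value at least $n/(2T_3)$. This suffices, because $1/T_3\ge r_3^2\ge\rho_L$.

*Choice of a scale.* Suppose now that $U_2\le n\le N$. Let $j\le L$ be the largest index with $U_j\le n$, and put $B=B_{j-1}\asymp r^j/r_j$. We claim that
$$
\rho_L\sqrt n=o(r_LB). \tag{4}
$$
If $j=L$, the left side is at most $r^{L+1/2}$, while $r_LB\asymp r^L$. If $j<L$, then $\sqrt n\le\sqrt{U_{j+1}}\le1/\rho_j$. Since $r_L/r_j\le r_{L-1}^{b-1}$, we get
$$
\frac{\rho_L\sqrt n}{r_LB}=O\big((r_L/r_j)^{b-1}r^{-j}\big)=O\big(r^{(b-1)^2b^{L-2}-L}\big)=o(1).
$$

At a visit to triangle $L$, a tip is selected whenever $r_L|\langle f_t,u_L\rangle|>\rho_L|\langle f_t,v_L\rangle|$. We also have $\|f_t\|=O(\sqrt n)$ for $t\le n$. By (4), a tip is therefore selected whenever $|\langle f_t,u_L\rangle|$ exceeds a fixed positive multiple of $B$.

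*The slope at the last triangle.* By Lemma 2, $\lambda=\langle w_{j-1},u_L\rangle$ has a nonzero limit. The vector $f_t-\Pi_{j-1}f_t$ changes by $O(r_j)$ at each step, hence by $O(r_jW_j)=o(B)$ over a $j$-block. Theorem 7 thus gives
$$
\langle f_t,u_L\rangle=\lambda B\big(Y_{j-1}(t)+s_t+\tilde E_t\big),\qquad\operatorname{Av}_n|\tilde E_t|\le C\sqrt\eta, \tag{5}
$$
where $s_t$ is constant on each $j$-block.

Call a $j$-block *active* if it lies in $[0,n)$ and $M_j<1/4$ at its start. We check that active blocks cover at least $2^{-L}n$ steps. Indices $l$ with $T_l>4n$ impose no restriction. If no index $l>j$ remains, every block in $[0,n)$ is active. Otherwise, consider the largest remaining index $l$. The condition $\|t/T_l\|_{\mathbb T}<1/4$ holds on at least a third of $[0,n)$, on a union of $O(n/T_l)$ intervals. By separation of scales, each of the at most $L-3$ indices between $j$ and $l$ retains a further fraction $1/2+o(1)$. Passing to whole blocks loses only $o(n)$ steps.

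In an active block, $Y_{j-1}=1$ at a fraction $1/2+o(1)$ of the visits to triangle $L$ if $j=2$, as in (3). The fraction is $3/4+o(1)$ if $j\ge3$. Each value of $Y_{j-1}$ thus occurs at no fewer than $pW_j/5$ of these visits. For at least one of the two values, $|Y_{j-1}+s_t|\ge1/2$.

At the corresponding visits, a tip is selected unless $|\tilde E_t|>1/4$. By (5) and Markov's inequality, the number $P_n$ of selected tips of triangle $L$ satisfies
$$
P_n\ge\Big(\frac{p\,2^{-L}}5-C\sqrt\eta\Big)n\ge\frac{p\,2^{-L}}8\,n
$$
for small enough $\eta$. The coefficient of $v_L$ is $\rho_L(P_n-2q_Lpn)$, which is at least $p\,2^{-L}n\rho_L/16$. $\blacksquare$

Our main result follows.

**Theorem 9 (No Distribution-Free Speed-Up).** *Let $k$ satisfy (K1)–(K3), as does every Matérn kernel with $\nu>1$, and let $\varepsilon\in(0,1/2)$. There are $L=O(\log(1/\varepsilon))$, $R<\infty$ and $\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0)$, there is a distribution with rational weights on $5L$ points of the ball of radius $R$ in $\mathbb R^5$ such that*
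$$
\mathrm{MMD}_n>\delta\qquad\text{for all }1\le n\le\delta^{-2+\varepsilon},
$$
*for both values of $\iota$ and every run of herding. In dimension $2L+3$, the same holds with any prescribed radius $R>0$.*

**Proof of Theorem 9.** Choose the smallest $L\ge8$ such that $(b-1)^2b^{L-2}>L$ and $(2L+1)/b^L<\varepsilon$. Then $L=O(\log(1/\varepsilon))$. Fix $\eta$ and a skeleton as in Theorem 8, using case (a) or (b) of Lemma 2, and choose $r$ so that $c_1\rho_L=2\delta$. Since $\rho_L\le r^{b^L}$, we have
$$
N\ge\rho_L^{-2+(2L+1)/b^L}\ge\delta^{-2+\varepsilon}
$$
for small $\delta$. The result follows from Theorem 8. $\blacksquare$

Together with (1), Theorem 9 shows that the worst-case exponent of herding on bounded data is exactly $1/2$, in every dimension $d\ge5$. No $c>0$ gives a guarantee of the form $C(k,d,R)\,n^{-1/2-c}$. This remains true if one returns the best iterate seen so far.

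The hard distributions are easy to compress. Rounding their weights to multiples of $1/n$ gives an equally weighted coreset with error at most $5L/n$. Herding can therefore need almost the square of a sufficient coreset size.

Repeated data points are not essential. Fix $\delta$, and replace each atom by a number of distinct nearby points proportional to its weight. Herding on this unweighted data set produces a sequence of labels in $\mathcal X$. Only finitely many label sequences have length $\lfloor\delta^{-2+\varepsilon}\rfloor$, and the inequalities in Definition 1 are closed. For a small enough perturbation, every sequence that occurs is thus a run for $\mu$, and the strict lower bound persists. If each atom has at least $\delta^{-2}$ copies, the same argument covers selection without replacement.

Finally, the target must depend on $\delta$. For a fixed finite target, the interior condition of Chen et al. (2010) holds, and the error is eventually $O(1/n)$. Theorem 9 concerns how long this can take.

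## 5. Conclusion

On worst-case data in fixed dimension, kernel herding gives no polynomial improvement over random subsampling for differentiable Matérn kernels. The obstruction requires only $O(\log(1/\varepsilon))$ distinct points, and comes from the greedy rule amplifying its own rounding noise.

The theorem treats the coreset setting, in which herding selects among the data points. It does not cover minimisation over the whole ambient space, variants that re-optimise the weights, or dimensions below five. It also leaves open the Matérn kernels with $\nu\le1$, including the Laplace kernel, for which (2) fails.

## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 2

Place $z_L$ at distance $1$ from $z_1=0$. Place $z_1,\dots,z_{L-1}$ in order and with equal spacing on an arc of angle $\pi/3$ of the unit circle centred at $z_L$. All inner products between centres are then nonnegative. Rotate about the origin so that no difference of two centres is parallel to $e_1$ or $e_2$.

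Set $A_i=G_i+\chi_i\tau e_3$, with $\tau\in(0,1]$. In case (a), the $G_i$ are the consecutive vertices of a regular $2L$-gon on the unit circle of $\operatorname{span}(e_4,e_5)$. In case (b), $G_i=e_{3+i}$. Dilate the whole configuration by a factor $D$. Property 1 holds by rotating the polygon or cyclically permuting the coordinates, while reversing $e_3$.

We show that property 4 holds for large $D$ in both cases. Let $l\in\{j+1,L\}$, $x=z_j-z_l$ and $t=\|x\|$. Let $\Pi$ be the projection onto the span removed in the definition of $w_j^\circ$. Then
$$
\langle w_j^\circ,u_l^\circ\rangle=-\Big(\kappa''(t)-\frac{\kappa'(t)}t\Big)\frac{\langle x,e_1\rangle\langle x,e_2\rangle}{t^2}-\langle\Pi v_j^\circ,\Pi u_l^\circ\rangle .
$$
At a single point, $\phi$ and its coordinate derivatives are mutually orthogonal. The spanning family therefore has a well-conditioned Gram matrix as $D\to\infty$. It follows that $\|\Pi v_j^\circ\|$ is at most a constant times $\bar\kappa$ evaluated at the distance from $z_j$ to the nearest other site. The same holds for $\|\Pi u_l^\circ\|$ and $z_l$. By construction, one of these two distances equals $t$, and the other is a fixed multiple of $t$. By (K3), the first term dominates, and it is nonzero.

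In case (a), take $\tau=1$ and $D$ large. The Gram matrix of the sites tends to the identity. The quantity $\chi_iu_1^\circ(A_i)=-\kappa'(\|A_i\|)D\tau/\|A_i\|$ is positive and tends to zero. Properties 2 and 3 hold with $c_0=1/2$ and $\alpha=1$.

In case (b), let $R$ be the prescribed radius, and take $D\in[R/4,R/3]$. Write $\Phi(s)=\kappa(\sqrt s)$. At $\tau=0$, the sites are distinct and have nonnegative inner products. For sites $a,a'\neq0$, (K2) then gives
$$
\langle\phi(a)-\phi(0),\phi(a')-\phi(0)\rangle\ge\Phi(\|a\|^2+\|a'\|^2)-\Phi(\|a\|^2)-\Phi(\|a'\|^2)+\Phi(0)>0 .
$$
By compactness, property 2 holds with a single $c_0$ for all such $D$ and all small $\tau$. Decreasing $c_0$ if necessary, property 3 holds with $\alpha=1-\kappa(\sqrt2D)$ once $\tau>0$ is small enough. Fix such a $\tau$. The inner products in property 4 are real-analytic functions of $D>0$ and are nonzero for large $D$. Their zeros are isolated, so some $D\in[R/4,R/3]$ avoids all of them. $\blacksquare$

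### A.2 Proof of Lemma 3

For a site $a$, let $p_a$ be the mass of its cluster, and let $F_t(a)$ be the minimum of $f_t$ on that cluster. Let $a_t$ be the site of the cluster visited at time $t$, and put $\bar m=\sum_ap_a\phi(a)$. Then $a_t$ minimises $F_t$. Features within a cluster differ by $O(r)$, so
$$
F_{t+1}(a)-F_t(a)=\langle\phi(a_t)-\bar m,\phi(a)\rangle+O(r). \tag{6}
$$

*Part 1.* Let $g_t$ be the unique element of $\mathcal H_0$ that agrees with $F_t$ on the sites, up to an additive constant. By (6),
$$
g_{t+1}-g_t=\phi(a_t)-\bar m+O(r).
$$
By equivalence of norms on $\mathcal H_0$, there is $c>0$ independent of $r$ such that
$$
\langle g_t,\phi(a_t)-\bar m\rangle=-\sum_ap_a\big(g_t(a)-g_t(a_t)\big)\le-c\|g_t\| .
$$
Thus $\|g_{t+1}\|^2\le\|g_t\|^2-c\|g_t\|+5$ for small $r$, and $\|g_t\|=O(1)$. Summing the increments over an interval of length $W$ gives $\sum_t(\phi(a_t)-\bar m)=O(1+rW)$. The claim follows because the site features are linearly independent.

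*Part 2.* For sites $a,a'\ne0$, put
$$
\tilde F_t(a)=F_t(a)-F_t(0),\qquad\Gamma(a',a)=\langle\phi(a')-\phi(0),\phi(a)-\phi(0)\rangle\in[c_0,4].
$$
By (6), every step subtracts $\sum_{a'\ne0}p_{a'}\Gamma(a',a)+O(r)$ from $\tilde F_t(a)$. This is at most $12Lp+o(1)\le c_0/4$. If $a_t\ne0$, the step also adds $\Gamma(a_t,a)\ge c_0$.

Initially, $\tilde F_0(a)=\iota\big(1-k(0,a)-\sum_{a'\ne0}p_{a'}\Gamma(a',a)\big)+O(r)\ge-c_0/4$. This bound is preserved. If $a_t=0$, then all $\tilde F_t(a)$ are nonnegative, so $\tilde F_{t+1}(a)\ge-c_0/4$. If $a_t\ne0$, then $\tilde F_{t+1}(a)\ge c_0/2$ for all $a\neq0$, which forces $a_{t+1}=0$.

*Part 3.* Summing (1) gives $\operatorname{Av}_n\int(f_t-\min_{\mathcal X}f_t)\,d\mu\le5/2$. The weights of the sites are bounded below, and the differences of $f_t$ between sites control $\|\Pi_0f_t\|$. $\blacksquare$

### A.3 Proof of Lemma 5

The isometry $J$ acts unitarily on $\mathcal H$ and preserves $\mathcal H_0$. It sends $u_1$ to $-u_1$. It fixes every $\phi(z_j)$, every $v_j$, and every $u_j$ with $j\ge2$. A $J$-invariant function is orthogonal to $u_1$ and takes the same value at all oscillators. Also, $u_1(A_i)=\chi_ig$, where $g$ converges to a limit in $(0,\eta]$.

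Let $N_i(t)$ count the occurrences of $A_i$ among $x_1,\dots,x_t$. Define
$$
K_i(t)=N_i(t)+(t+\iota)\omega_i,\qquad S_t=\sum_i\chi_iK_i(t).
$$
Let $\beta_t$ be $r$ times the number of occurrences of $x_1^+$ minus $r$ times that of $x_1^-$. Then
$$
f_t=\sum_i\big(K_i(t)-\min_lK_l(t)\big)\phi(A_i)+\beta_tu_1+(\text{a $J$-invariant function}). \tag{7}
$$

*The counters stay close.* We prove by induction that
$$
\max_iK_i(t)-\min_iK_i(t)\le1+\eta_1+o(1), \tag{8}
$$
where $\eta_1=C\eta$. Suppose that this spread is at most $2$ up to time $t$, so that $|S_s|\le C$ for $s\le t$.

By (7), $\langle f_s,u_1\rangle=gS_s+\|u_1\|^2\beta_s$. The tip $x_1^+$ can be selected only if this quantity is nonpositive, and $x_1^-$ only if it is nonnegative. Since $\|u_1\|^2\to|\kappa''(0)|$, we obtain $|\beta_s|\le C\eta$ for $s\le t$.

By (7) and property 3 of Lemma 2, $f_s(A_i)$ equals $\alpha K_i(s)$, up to a term independent of $i$ and an error of at most $C\eta$. Hence $A_i$ can be selected at time $s$ only if $K_i(s)\le\min_lK_l(s)+\eta_1$.

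Now fix $i$. By Lemma 3, either $A_i$ was selected in the last $O(1)$ steps, or it has never been selected and $t=O(1)$. Just after its last selection, or at time $0$, $K_i$ exceeded the minimum by at most $1+\eta_1+o(1)$. Since then, $K_i$ has increased by at most $o(1)$, and no counter has decreased by more than $o(1)$. This proves (8) at time $t+1$.

*The input.* The vector $\Pi_0u_1$ changes sign under $J$. It equals $\chi_ig$ at $A_i$ and vanishes at the centres, so its norm is at most $C\eta$. By (7),
$$
\langle f_t,\Pi_0u_1\rangle=gS_t+\beta_t\|\Pi_0u_1\|^2 .
$$
More precisely, $\|\Pi_0u_1\|\le Cg$, so the last term is at most $C\eta g$ in absolute value. The contribution $\rho_1\langle\Pi_0f_t,v_1\rangle$ to the input has average size $O(\rho_1)=o(r)$, by Lemma 3. With $a=rg$, we conclude that
$$
\operatorname{Av}_n|I_t-a(S_t,-S_t)|\le C\eta a . \tag{9}
$$

*The levels.* On the $1$-block starting at $t_0$, set $\psi_i=t_0\omega_i$ and $y_t=a\sum_i\chi_i(N_i(t)+\psi_i)$. Since $W_1=o(T_2)$, we have $y_t=aS_t+o(a)$. With $\operatorname{frac}$ denoting the fractional part, let $\underline y$ and $\overline y$ be the minimum and maximum of the periodic step function
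$$
\Sigma(\lambda)=a\sum_i\chi_i\operatorname{frac}(\psi_i-\lambda).
$$
It jumps by $a\chi_i$ as $\lambda$ passes the phase $\psi_i$.

As functions of $t_0$, these levels are $O(a)$. They are affine with slope $O(a/T_2)$, except when two phases with different frequencies meet modulo one. This happens $O(n/T_2)$ times in $[0,n]$, which proves condition 1 of Definition 4.

Call the block *good* if $\|\psi_i-\psi_l\|_{\mathbb T}>2\eta_1$ whenever $\chi_i\ne\chi_l$. The corresponding frequency differences have absolute value between $1/(2T_2)$ and $5/T_2$. The other blocks therefore cover a fraction at most $C\eta$ of $[0,n]$ when $n\ge T_2$.

Consider a good block. For every integer $s$, place a mark of sign $\chi_i$ at position $s+\psi_i$, and call it *used* at time $t$ if $s<N_i(t)$. By (8), no used mark lies more than $2\eta_1$ to the right of an unused one. Group consecutive marks of the same sign. Neighbouring groups are more than $2\eta_1$ apart, so each group is used up before the next is started.

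Consequently, $y_t$ stays in $[\underline y,\overline y]$ and passes through the successive local extrema of $\Sigma$. By Lemma 3, it reaches each of the two levels at least $(p-o(1))W_1$ times, and each such time is a visit to triangle $1$. Since $2q_1=p/2$, condition 2 holds with $\gamma=q_1$.

On the other blocks, redefine $y_t$ to alternate between the two levels at the visits to triangle $1$. This gives condition 2 there, and (9) gives condition 3 with $\Delta=C\eta$.

*The range.* On a good block, $\Sigma/a$ has two downward jumps per period, of sizes $L-1$ and $1$, located at $\pm t_0/T_2$. They divide the circle into two arcs. Suppose that the arc containing $0$ holds $s$ positive phases, so that $s\ge1$. The range of $\Sigma/a$ is then $\max(s,L-s,L-1)$. This equals $L$ if $s=L$, and $L-1$ otherwise.

For $\|x\|_{\mathbb T}<1/2$, the inequality $\|3x\|_{\mathbb T}<\|x\|_{\mathbb T}$ holds exactly when $\|x\|_{\mathbb T}>1/4$. Hence $s=L$ exactly when $Y_1(t_0)=1$. The function $Y_1$ is constant on each good block, which completes the proof. $\blacksquare$

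### A.4 Proof of Lemma 6

Write $q=q_j$, $\rho=\rho_j$, $W=W_j$ and $\mathbf 1=(1,1)$. Let $\zeta_t=\mathcal D_jQ_jf_t$ be the response, and set $\zeta_t^*=(-\underline y_t,\overline y_t)$. We will show that
$$
\operatorname{Av}_n|\zeta_t-\zeta_t^*|\le(C\Delta/\gamma+o(1))\,a . \tag{10}
$$
We may assume that $W$ divides $n$.

*A quantile loss.* Define the convex function
$$
\Lambda(\theta)=q(\theta^++\theta^-)+\max(0,-\theta^+,-\theta^-)=\max_{\pi\ge0,\ \pi^++\pi^-\le1}\langle\theta,q\mathbf 1-\pi\rangle .
$$
It is $1$-Lipschitz for $|\cdot|$. Fix a block with $V$ visits to triangle $j$. We claim that, for every $\zeta\in\mathbb R^2$,
$$
\sum_{\text{visits}}\big[\Lambda(\zeta+(y_t,-y_t))-\Lambda(\zeta^*+(y_t,-y_t))\big]\ge\gamma V|\zeta-\zeta^*| . \tag{11}
$$
Indeed, a subgradient of $\Lambda$ at $(y_t-\underline y,\overline y-y_t)$ has the form $q\mathbf 1-\pi$. Here $\pi^+=1$ if $y_t<\underline y$, and $\pi^+=0$ if $y_t>\underline y$. Likewise, $\pi^-=1$ if $y_t>\overline y$, and $\pi^-=0$ if $y_t<\overline y$. In cases of equality, the coordinate is free subject to the constraints on $\pi$.

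By condition 2 of Definition 4 and $q+\gamma\le1/2$, the sums of $\pi^+$ and of $\pi^-$ over the visits can independently be set to $(q-\gamma)V$ or $(q+\gamma)V$. Choosing them according to the signs of $\zeta-\zeta^*$ proves (11).

*A slowly moving reference.* Put $T'=\lceil r^{1/6}T_{j+1}\rceil$, and let $\bar\zeta_t$ be the average of $\zeta_s^*$ over $t\le s<t+T'$. By condition 1,
$$
|\bar\zeta_{t+1}-\bar\zeta_t|=O(a/T')=O(r^{1/6}\rho^2),\qquad
\operatorname{Av}_n|\bar\zeta_t-\zeta_t^*|=O(aT'/T_{j+1})=o(a). \tag{12}
$$

The map $\mathcal D_j$ is invertible on the range of $Q_j$, and its inverse there has norm $O(1/\rho)$. Define
$$
\xi_t=\zeta_t-\bar\zeta_t,\qquad\mathcal V_t=\|\mathcal D_j^{-1}\xi_t\|^2 .
$$
Let $\pi_t=(\mathbf 1\{x_{t+1}=x_j^+\},\mathbf 1\{x_{t+1}=x_j^-\})$. In $f_{t+1}-f_t$, the contributions of the sites and of earlier triangles lie in $\mathcal H_{j-1}$. Those of later triangles have norm $O(r_{j+1})=O(r\rho)$. Thus
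$$
Q_j(f_{t+1}-f_t)=\sum_\pm(\pi_t^\pm-p_jq)\,Q_j\big(\phi(x_j^\pm)-\phi(z_j)\big)+O(r\rho).
$$
This increment has norm $O(r_j)$. Expanding the square, and using (12) and $r_j^2=o(a)$, we obtain
$$
\mathcal V_{t+1}-\mathcal V_t\le2\langle\xi_t,\pi_t-p_jq\mathbf 1\rangle+o(|\xi_t|+a). \tag{13}
$$

*Summation over blocks.* Within a block, $\zeta_t$ and $\bar\zeta_t$ vary by $O(Wr_j^2)=o(a)$. By Lemma 3, $V=(p_j+o(1))W$. On the block starting at $t_0$, it follows that
$$
\sum_t\langle\xi_t,\pi_t-p_jq\mathbf 1\rangle=\sum_{\text{visits}}\langle\xi_t,\pi_t-q\mathbf 1\rangle+o(W)(|\xi_{t_0}|+a).
$$
At a visit, herding minimises $f_t$ within the triangle. Hence $\pi_t$ attains the maximum defining $\Lambda(\zeta_t+I_t)$, and
$$
\langle\xi_t,\pi_t-q\mathbf 1\rangle\le\Lambda(\bar\zeta_t+I_t)-\Lambda(\zeta_t+I_t).
$$

Using the Lipschitz property of $\Lambda$, replace $\bar\zeta_t$ by $\zeta^*$, $I_t$ by $(y_t,-y_t)$, and $\zeta_t$ by $\zeta_{t_0}$. Apply (11), and sum (13) over all blocks. With (12) and condition 3, this gives
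$$
(\gamma p_j-o(1))\operatorname{Av}_n|\zeta_t-\zeta_t^*|\le\frac{\mathcal V_0}{2n}+2\Delta a+o(a).
$$
We have $\mathcal V_0=O(a^2/\rho^2)$, which is $o(an)$ because $n\ge T_{j+1}$. Since $p_j\ge p$, this proves (10).

*Conclusion.* The response satisfies
$$
\zeta_t^+-\zeta_t^-=2r_j\langle f_t,Q_ju_j\rangle,\qquad\zeta_t^++\zeta_t^-=2\rho\langle f_t,Q_jv_j\rangle .
$$
The first identity shows that the component of $Q_jf_t$ along $Q_ju_j$ has average norm $O(a/r_j)=o(B)$. This component is $Q_jf_t-\langle f_t,w_j\rangle w_j$. The second identity then gives $\langle f_t,w_j\rangle=B(\zeta_t^++\zeta_t^-)/a$, up to an error of average size $o(B)$. The coordinates of $\zeta_t^*$ sum to $\overline y_t-\underline y_t$, so (10) completes the proof. $\blacksquare$
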